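# Robust Sequential Search with a Small Outside Option

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual searches with free recall and discounting among i.i.d. offers from an unknown distribution on $[0,1]$. A rule is judged by the fraction of the informed payoff that it secures. For every positive outside option $a$ and every discount factor, we find the sequentially optimal rule and prove that it is unique. We also find the largest fraction that can be guaranteed after all histories. Both solutions come from explicit finite-dimensional maximization problems. For a fixed discount factor and $L=\ln(1/a)\to\infty$, the sequentially optimal fraction vanishes like $\ln L/L$, while the best guarantee is $1/4+(4\pi^2+o(1))(\ln L/L)^2$. If performance is judged only at the outset, the best fraction valid for all outside options and discount factors is $1/e$.

## 1 Introduction

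A job seeker receives one offer per period and may go back to any earlier offer. Waiting is costly, and she does not know the distribution of offers. She would like a rule that earns a large fraction of what an informed searcher earns, whatever the distribution is. The fraction that a rule secures is called its competitive ratio.

Her problem is hardest when she holds very little. With a good offer in hand she has two concerns: nothing better may ever come, or the best possible offer may be about to come. With a poor offer in hand she has a third. She may receive an offer that is far better than her current one and still far below the best possible one. She will hesitate to accept it, and this future hesitation lowers her payoff today. How long she will hesitate depends in turn on her behavior at still higher offers.

We solve this problem. The interaction between two offers reduces to a single explicit inequality, and multiplying these inequalities along increasing sequences of offers gives the optimal ratio.

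The answer depends on how performance at different stages is reconciled. An individual who optimizes her ratio anew at every stage has exactly one optimal rule. Its initial ratio tends to zero with the outside option. An individual who maximizes her lowest ratio over all stages obtains more than $1/4$, because she accepts intermediate offers faster than would be best once she holds them. An individual who cares only about her initial ratio obtains more than $1/e$.

The model is due to Schlag and Zapechelnyuk (2016). Their main result, Proposition 4, gives a sequentially optimal rule when the best available offer is at least $1/6$. The published version, Schlag and Zapechelnyuk (2021), is the closest work to ours. It studies the lowest ratio over all stages and solves that problem for binary environments. It extends the solution to general bounded environments when the outside option is not too small, with a threshold located numerically at about $1/89$. It also shows that $1/4$ is always attainable and is the limit as the outside option vanishes, and it describes the ex-ante problem as unsolved. We owe to these two papers the emphasis on stationary rules and two-valued environments, as well as the idea of working downwards from high offers with a target ratio.

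Relative to this work, we remove the restriction to offers above $1/6$ and prove uniqueness among all history-dependent rules (Proposition 1). We give a formula for the best guarantee at every outside option (Proposition 2). For discount factors of at least $1/2$, we identify the numerical threshold as an algebraic number close to $1/89.29$ and prove that it is sharp (Proposition 3). We derive the asymptotics of both ratios (Proposition 4). Finally, we find the best uniform constant in the ex-ante problem (Proposition 5).

The last result uses fixed-sample search in the spirit of Stigler (1961). Its upper bound borrows widely separated values from Correa, Dütting, Fischer and Schewior (2019), who obtain $1/e$ against a prophet in a model without recall or discounting. It also borrows uniform distributions with an unknown range from the secretary problem (Samuels 1981).

## 2 Model

### 2.1 Preliminaries

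The individual has a discount factor $\delta$ and an outside option $a$, where $0<a<\delta<1$. We write
$$\Lambda=\frac{\delta}{1-\delta}.$$
An *environment* $E=(n,F)$ consists of a number of offers $n\in\mathbb N\cup\{\infty\}$ and a distribution $F$ on $[0,1]$ from which they are drawn independently. The individual knows neither.

After a history $h=(x_1,\dots,x_t)$, the *search value* is $y(h)=\max\{a,x_1,\dots,x_t\}$. A *search rule* $p$ is a measurable function that gives the probability $p(h)$ of stopping and taking $y(h)$. Search ends automatically after offer $n$. Let $U^p(E,h)$ be the expected payoff of $p$ from $h$ onwards, discounted to stage $t$. Let $V(E,h)=\sup_pU^p(E,h)$ be the informed payoff.

We use the standard solution of the informed problem (McCall 1970). Let $X\sim F$, and let the reservation value $c$ solve $c=\delta\,\mathbb E\max\{c,X\}$. If $y(h)\ge c$, then $V(E,h)=y(h)$. If $y(h)\le c$, then $V(E,h)\le c$, and continuing is optimal as long as offers remain. For $c>0$, the equation for $c$ can be rewritten as
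$$c=\frac{\lambda}{1+\lambda}\,\mathbb E[X\mid X>c],\qquad \lambda=\Lambda\Pr(X>c)\in(0,\Lambda].\tag{1}$$

### 2.2 Performance criteria

The *competitive ratio* of $p$ at a history $h$ of length $t$ is
$$R^p(h)=\inf_{E:\ n>t}\frac{U^p(E,h)}{V(E,h)}.$$
As Schlag and Zapechelnyuk (2016) observe, this is also the lowest ratio over priors on environments. Requiring the support of $F$ to contain the observed offers makes no difference either: mixing in a mass $\varepsilon$ on these offers changes the payoff of every rule by at most $\sum_{j\ge1}\varepsilon\delta^j$.

A rule $q$ is an *improvement* over $p$ at $h$ if $R^q(h)>R^p(h)$ and $R^q(h')\ge R^p(h')$ for all $h'$ that extend $h$. A rule is *sequentially optimal* if it admits no improvement at any history.

The *best guaranteed ratio* and the *best ex-ante ratio* are
$$\bar R^*(a)=\sup_p\inf_hR^p(h)\qquad\text{and}\qquad R_0^*(a)=\sup_pR^p(\varnothing).$$
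The former is called the dynamically robust ratio in Schlag and Zapechelnyuk (2021). That paper assumes $n=\infty$. All our results and proofs also hold under that assumption.

## 3 Learning and the Speed of Stopping

Suppose that the individual stops with a constant probability and no better offer ever arrives. She then collects, in expected discounted terms, some fraction $s$ of her search value. We call $s$ her *speed*. The stopping probability that produces speed $s$ is
$$P(s)=\frac{(1-\delta)s}{1-\delta s}.$$

Speed is costly when better offers do arrive. The following function measures this cost. For $0<r\le1$ and $s,s'\in[r,1]$, put $d=(1-s)(s'-r)/s$ and
$$\Phi_r(s,s')=\max_{0\le\lambda\le\Lambda}\Big\{\frac{r\lambda}{1+\lambda}-\lambda d\Big\}=\begin{cases}\delta r-\Lambda d,&\text{if } d\le(1-\delta)^2r,\\ (\sqrt r-\sqrt d)^2,&\text{if }(1-\delta)^2r\le d\le r,\\ 0,&\text{if } d\ge r.\end{cases}\tag{2}$$
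We will see that, under a target ratio $r$, speed $s$ at value $y$ is compatible with speed $s'$ at a higher value $z$ only if $y/z\ge\Phi_r(s,s')$.

The function $\Phi$ is continuous and lies in $[0,\delta r]$. It is nondecreasing in $r$ and $s$, and nonincreasing in $s'$. Where $\Phi$ is positive, so is the maximizing $\lambda$. There $\Phi$ is strictly increasing in $r$, and also in $s$ if $s'>r$. Finally,
$$r-d=\frac{r-s'(1-s)}{s},\qquad\text{so}\qquad \Phi_r(s,s')>0\iff s'(1-s)<r.\tag{3}$$

### 3.1 Learning

A general rule can try to learn, for instance by stopping faster when the same offer keeps recurring. Our first lemma constrains the highest speed that such a rule ever reaches.

A *subgame* $H$ consists of a history $h^0$ and all its extensions. Given $p$, $H$ and $y\in[y(h^0),1]$, let
$$\bar s(y)=\sup\Big\{\frac{U^p((\infty,G),h)}{y}:\ h\in H,\ y(h)=y,\ G\text{ is a distribution on }[0,y]\Big\}.$$

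**Lemma 1.** *Suppose that $R^p(h)\ge r>0$ for all $h\in H$ with $y(h)\ge y$. Then $r\le\bar s\le1$ on $[y,1]$, and*
$$y\ge z\,\Phi_r(\bar s(y),\bar s(z))\quad\text{for all }z\in(y,1].$$

The reason is that a higher offer can be mixed into whichever distribution makes the individual stop quickly. The proofs of this and all later results are in the Appendix.

### 3.2 Stationary rules

The same inequalities are sufficient, against all distributions and all numbers of offers.

**Lemma 2.** *Let $r(\cdot)\le S(\cdot)$ be nondecreasing functions from $[a,1]$ to $(0,1]$ such that*
$$y\ge z\,\Phi_{r(y)}(S(y),S(z))\quad\text{whenever }a\le y<z\le1.\tag{4}$$
*Then the rule $p(h)=P(S(y(h)))$ satisfies $R^p(h)\ge r(y(h))$ at every history.*

## 4 Optimal Performance

### 4.1 Chains

A *chain from $s$* is a finite sequence $s=s_0\le s_1\le\dots\le s_m=1$ with $m\ge1$. It should be thought of as a list of speeds at successively higher offers. For $0<r\le s\le1$, define
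$$A(r)=\max_{\text{chains from }r}\ \prod_{i=0}^{m-1}\Phi_{s_i}(s_i,s_{i+1}),$$
$$B_r(s)=\max_{\text{chains from }s}\ \prod_{i=0}^{m-1}\Phi_r(s_i,s_{i+1}),\qquad B(r)=B_r(r).$$
In $A$ the target ratio rises along the chain. In $B$ it stays fixed.

A product of $m$ factors is at most $\delta^m$. So deciding whether $A(r)\ge y$ or $B(r)\ge y$ involves only chains with $m\le\ln y/\ln\delta$.

**Lemma 3.** *These maxima are attained and are continuous in their arguments. The function $A$ is an increasing bijection from $(0,1]$ to $(0,\delta]$. The function $B$ is zero on $(0,1/4]$ and is an increasing bijection from $(1/4,1]$ to $(0,\delta]$.*

### 4.2 Sequentially optimal performance

Let $R^*(y)=A^{-1}(y)$ for $0<y\le\delta$, and let $R^*(y)=1$ for $y\ge\delta$.

**Proposition 1.** *For all $0<a<\delta<1$, the rule*
$$p^*(h)=\frac{(1-\delta)R^*(y(h))}{1-\delta R^*(y(h))}$$
*is the unique sequentially optimal rule. Its competitive ratio at every history $h$ is $R^*(y(h))$.*

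The proof has three parts. Lemma 2 shows that $p^*$ attains $R^*$. Lemma 1 shows that any rule that attains $R^*$ throughout a subgame equals $p^*$ there. A contraction argument shows that every sequentially optimal rule attains $R^*$.

To relate this to the known solution, consider the one-step chain $(r,1)$. For $y\le\delta^2/(2-\delta)$, the equation $\Phi_r(r,1)=y$ has the solution
$$r=\rho(y):=\frac12+\frac18\Big(y+\sqrt{y(y+8)}\Big).$$
This is the ratio that Schlag and Zapechelnyuk (2016) obtain in that range when $y\ge1/6$. Longer chains account for intermediate offers.

### 4.3 Guaranteed performance

**Proposition 2.** *For all $0<a<\delta<1$,*
$$\bar R^*(a)=B^{-1}(a).$$
*With $r=B^{-1}(a)$, this ratio is attained by the rule that stops at search value $y$ with probability $P(S(y))$, where*
$$S(y)=\max\{s\in[r,1]:B_r(s)\le y\}.$$

The formula tells us where intermediate offers begin to matter. Let $w_*\approx0.73406$ be the unique positive root of $8w^3+7w^2-4w-4=0$, and let
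$$a_*=\frac{(2w_*^2-1)^2}{w_*^2}\approx\frac1{89.29}.$$

**Proposition 3.** *If $a\ge a_*$, then $\bar R^*(a)\ge\rho(a)$, with equality when $a\le\delta^2/(2-\delta)$. If $a<a_*$ and $\delta\ge1/2$, then $\bar R^*(a)<\rho(a)$.*

For $\delta\geq 1/2$, the threshold $a_*$ is the point at which the chain $(r,\sqrt r,1)$ overtakes the chain $(r,1)$.

### 4.4 Small outside options

**Proposition 4.** *Fix $\delta\in(0,1)$ and let $L=\ln(1/a)$. As $a\to0$,*
$$R^*(a)=(1+o(1))\frac{\ln L}{L}\qquad\text{and}\qquad\bar R^*(a)=\frac14+(4\pi^2+o(1))\Big(\frac{\ln L}{L}\Big)^2.$$

Neither leading term depends on $\delta$. Both come from counting steps. A chain with a positive product in $A(r)$ needs about $1/r$ steps. In $B(1/4+\varepsilon)$ it needs about $\pi/(2\sqrt\varepsilon)$ steps, almost all of them near speed $1/2$.

In particular, the limit $1/4$ in Proposition 3 of Schlag and Zapechelnyuk (2016) is not the limit of sequentially optimal performance. That proposition chooses a whole stationary rule to suit one small search value. An individual who reoptimizes would abandon that rule after receiving a better offer.

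### 4.5 Commitment

Suppose now that only the initial ratio matters. Write $\Lambda=k+\theta$, where $k$ is an integer and $\theta\in[0,1)$, and let
$$\nu=\frac{\delta^k}{1+\theta/\Lambda}\qquad\text{and}\qquad M=\max_{t\in\mathbb N}\frac{t\delta^t}{\Lambda}.$$

**Proposition 5.** *For all $0<a<\delta<1$ we have $R_0^*(a)\ge\nu>1/e$. For every $\delta$ we have $\limsup_{a\to0}R_0^*(a)\le M$. Consequently, $\inf_{a,\delta}R_0^*(a)=1/e$, and if $\Lambda$ is an integer, then $\lim_{a\to0}R_0^*(a)=\delta^\Lambda$.*

The rule behind the lower bound draws $k$ or $k+1$ offers and takes the best available one. For example, when $\delta=0.9$ it draws nine offers and secures $0.9^9\approx0.387$. No rule does better in the limit as $a\to0$. We do not determine $R_0^*(a)$ for a fixed $a>0$.

## Appendix

**Proof of Lemma 1.** If no offer can exceed the search value, then the informed payoff equals the search value. Hence $r\le\bar s\le1$ on $[y,1]$.

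Fix $z>y$ and $\lambda\in(0,\Lambda]$, and put
$$s'=\bar s(z),\qquad\sigma=\frac\lambda\Lambda,\qquad\beta=\delta(1-\sigma),\qquad c=\frac{\lambda z}{1+\lambda}=\frac{\delta\sigma z}{1-\beta}.$$
By (2), it suffices to prove that $s=\bar s(y)$ satisfies
$$s(rc-y)\le(1-s)\lambda z(s'-r).\tag{5}$$
This is immediate if $rc\le y$, so assume $rc>y$.

Fix a distribution $G$ on $[0,y]$. For $h\in H$ with $y(h)=y$, let $T$ be the number of further draws that $p$ makes under $(\infty,G)$. Let $\phi(h)=\mathbb E\beta^T$, with the conventions $0^0=1$ and $\beta^\infty=\delta^\infty=0$.

Consider the infinite environment in which each offer is $z$ with probability $\sigma$ and is drawn from $G$ otherwise. Stopping before the first $z$ contributes $y\phi(h)$ to the payoff of $p$. The probability that the individual makes draw $j$ and sees her first $z$ there is $\sigma(1-\sigma)^{j-1}\Pr(T\ge j)$. Her continuation payoff is then at most $zs'$, because all offers lie in $[0,z]$. The informed payoff is at least $c$, which is the payoff from waiting for $z$. Therefore
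$$rc\le y\phi(h)+zs'\delta\sigma\sum_{j\ge1}\beta^{j-1}\Pr(T\ge j)=y\phi(h)+cs'(1-\phi(h)).$$
Since $cs'\ge cr>y$, every $h\in H$ with $y(h)=y$ satisfies
$$\phi(h)\le\mu:=\frac{c(s'-r)}{cs'-y}.\tag{6}$$

Next, use the identity
$$\delta^T=\beta^T+(\delta-\beta)\sum_{j\ge1}\delta^{j-1}\mathbf 1_{\{T\ge j\}}\beta^{T-j}.$$
Conditional on $T\ge j$ and on the first $j$ draws, the expectation of $\beta^{T-j}$ is the value of $\phi$ at the resulting history. That history is in $H$ and has search value $y$, so (6) applies. Writing $s=\mathbb E\delta^T=U^p((\infty,G),h)/y$ and using $\delta-\beta=(1-\delta)\lambda$, we obtain
$$s\le\mu+\mu(\delta-\beta)\frac{1-s}{1-\delta}=\mu\big(1+\lambda(1-s)\big).$$
Multiply by $cs'-y$ and subtract $sc(s'-r)$ from both sides. This gives (5) for this $s$. Taking the supremum over $h$ and $G$ gives (5) for $\bar s(y)$. ∎

**Proof of Lemma 2.** Fix an environment with reservation value $c$ and suppress it in the notation. For a history $h$ with search value $y$, define
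$$W(h)=\begin{cases}S(y)\,y,&\text{if }y>c,\\ r(y)V(h),&\text{if }y\le c.\end{cases}$$
In both cases $r(y)V(h)\le W(h)\le V(h)$. Write $r=r(y)$, $s=S(y)$ and $P=P(s)$. We claim that, whenever offers remain,
$$W(h)\le Py+(1-P)\,\delta\,\mathbb E\,W(h,X).\tag{7}$$

If $y>c$, then $W(h,X)\ge sy$ because $S$ is nondecreasing. So (7) follows from $P+(1-P)\delta s=s$.

If $y\le c$, then $V(h)=\delta\,\mathbb EV(h,X)\le c$. Let $\sigma=\Pr(X>c)$, $\lambda=\Lambda\sigma$ and $Q=\mathbb E[X(S(X)-r)\mid X>c]$. Since $r(\cdot)$ is nondecreasing,
$$\delta\,\mathbb EW(h,X)\ge rV(h)+\delta\sigma Q.$$
By (2) and (4), every $x\in(c,1]$ satisfies
$$y\ge\frac{r\lambda}{1+\lambda}\,x-\lambda\frac{1-s}{s}\,x(S(x)-r).$$
Average this inequality over $X$ conditional on $X>c$. By (1),
$$\lambda\frac{1-s}{s}Q\ge rc-y\ge rV(h)-y.$$
Since $(1-P)\delta\sigma=P\lambda(1-s)/s$, the right-hand side of (7) is at least
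$$Py+(1-P)rV(h)+P(rV(h)-y)=rV(h).$$
This proves (7).

The payoff $U^p$ satisfies (7) with equality, and $U^p=V\ge W$ when no offers remain. So the finite number $\sup_h(W(h)-U^p(h))^+$ is at most $\delta$ times itself, and hence is zero. Thus $U^p(h)\ge W(h)\ge r(y(h))V(h)$. ∎

**Proof of Lemma 3.** Chains from $s$ of a fixed length $m$ can be written as $s_i=s+(1-s)t_i$, where $0=t_0\le\dots\le t_m=1$ ranges over a compact set. So the maximum over these chains is attained and is continuous. It lies in $[0,\delta^m]$, so the maximum over all $m$ is also attained and continuous.

Clearly $A(1)=B(1)=\delta$ and $A(r)\le\delta r$. By (3), $\Phi_s(s,s')>0$ if and only if $1/s-1/s'<1$. Chains with small steps therefore give $A(r)>0$.

If $r\le1/4$, then every chain from $r$ has a step with $s_i\le1/2\le s_{i+1}$. At that step $s_{i+1}(1-s_i)\ge1/4$, so $B(r)=0$ by (3). If $r>1/4$, then $s'(1-s)\le1/4+(s'-s)$ for $s\le s'$ shows that chains with small steps give $B(r)>0$.

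It remains to show strict monotonicity where the functions are positive. Let $r<r'$, and take a maximizing chain for $A(r)$ or $B(r)$ with a positive product. Let $j\ge1$ be the first index with $s_j\ge r'$, and consider the chain $(r',s_j,\dots,s_m)$. Its first factor $\Phi_{r'}(r',s_j)$ strictly exceeds the old factor for the step $(s_{j-1},s_j)$, because $r'>s_{j-1}\ge r$. The later factors do not decrease, and the omitted factors were less than one. So the product strictly increases. ∎

**Proof of Proposition 1.**

*Step 1: the rule $p^*$ attains $R^*$.* We verify (4) for $r(\cdot)=S(\cdot)=R^*(\cdot)$. Let $y<z$ and $r=R^*(y)$, so that $y\ge A(r)$. If $z\ge\delta$, then $R^*(z)=1$ and $A(r)\ge\Phi_r(r,1)\ge z\Phi_r(r,1)$. If $z<\delta$, then $A(R^*(z))=z$. Placing $r$ in front of a maximizing chain from $R^*(z)$ gives $A(r)\ge z\Phi_r(r,R^*(z))$. By Lemma 2, $R^{p^*}(h)\ge R^*(y(h))$ for all $h$.

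*Step 2: if $R^q(h)\ge R^*(y(h))$ throughout a subgame $H$, then equality holds and $q=p^*$ throughout $H$.* Define $\bar s$ for $q$ and $H$. By Lemma 1, $\bar s\ge R^*$. We show by induction on $j$ that $\bar s(y)=R^*(y)$ for all search values $y\ge\delta^j$ that occur in $H$. For $j=1$ both sides equal one.

Let $\delta^{j+1}\le y<\delta^j$ and $r=R^*(y)$. Take a maximizing chain for $A(r)=y$. Put $z=1$ if $m=1$, and $z=A(s_1)$ otherwise. The tail of a maximizing chain is itself maximizing, so in both cases
$$y=z\,\Phi_r(r,s_1)\qquad\text{and}\qquad R^*(z)=s_1.$$
It follows that $z\ge y/\delta$. Hence $s_1>r$, and $\bar s(z)=s_1$ by the induction hypothesis. Lemma 1 now gives
$$z\,\Phi_r(\bar s(y),s_1)\le y=z\,\Phi_r(r,s_1).$$
Here $\Phi_r(\cdot,s_1)$ is strictly increasing, so $\bar s(y)=r$. This completes the induction.

Let $E_0$ be the infinite environment in which every offer is zero. For $h\in H$ with search value $y$,
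$$R^*(y)\le R^q(h)\le U^q(E_0,h)/y\le\bar s(y)=R^*(y),$$
so all these terms are equal. Applying this at both $h$ and $(h,0)$ yields $R^*(y)=q(h)+(1-q(h))\delta R^*(y)$. That is, $q(h)=p^*(h)$.

Steps 1 and 2 show that $p^*$ has ratio exactly $R^*$ and admits no improvement.

*Step 3: uniqueness.* Let $q$ be sequentially optimal, and put
$$\gamma=\sup_h\big(R^*(y(h))-R^q(h)\big)^+.$$
Fix $h$. Let $q'$ agree with $q$ except that $q'(h)=p^*(h)$. This change does not affect the ratios at later histories, so $R^q(h)\ge R^{q'}(h)$.

Fix an environment with offers remaining at $h$. With $r(\cdot)=S(\cdot)=R^*(\cdot)$, the function $W$ in the proof of Lemma 2 is $W(h')=R^*(y(h'))V(h')$. By the definition of $\gamma$,
$$U^q(h,x)\ge W(h,x)-\gamma V(h,x).$$
This also holds if $x$ is the last offer, since then $U^q=V$. Using (7) and $\delta\,\mathbb EV(h,X)\le V(h)$, we get
$$U^{q'}(h)\ge\big(R^*(y(h))-(1-p^*(h))\gamma\big)V(h).$$
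Since $p^*(h)\ge P(R^*(a))>0$, it follows that $\gamma\le(1-P(R^*(a)))\gamma$. So $\gamma=0$, and $q=p^*$ by Step 2. ∎

**Proof of Proposition 2.** Let $r=B^{-1}(a)$. The function $S$ is well defined on $[a,1]$ because $B_r$ is continuous and $B_r(r)=a$. It is nondecreasing. Let $y<z$. If $S(z)=1$, then
$$y\ge B_r(S(y))\ge\Phi_r(S(y),1)\ge z\,\Phi_r(S(y),S(z)).$$
If $S(z)<1$, then $B_r(S(z))=z$ by continuity, and so
$$y\ge B_r(S(y))\ge\Phi_r(S(y),S(z))\,B_r(S(z))=z\,\Phi_r(S(y),S(z)).$$
Lemma 2, with the constant target $r$, shows that the stated rule guarantees $r$.

Conversely, suppose that some rule guarantees $r'>r$, so that $B(r')>a$. Define $\bar s$ for this rule and the set of all histories. Take a maximizing chain for $B(r')$ and put $\tau=(a/B(r'))^{1/m}<1$. Define
$$y_m=1,\qquad y_i=\tau\,\Phi_{r'}(s_i,s_{i+1})\,y_{i+1}.$$
Then $a=y_0<\dots<y_m$ and $\bar s(y_m)\le1=s_m$.

Suppose that $\bar s(y_{i+1})\le s_{i+1}$. If $\bar s(y_i)\ge s_i$, then Lemma 1 and the monotonicity of $\Phi$ give $y_i\ge y_{i+1}\Phi_{r'}(s_i,s_{i+1})$, which contradicts $\tau<1$. So $\bar s(y_i)<s_i$. By backward induction, $\bar s(a)<s_0=r'$. This contradicts Lemma 1. ∎

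**Proof of Proposition 3.** Let $r=\rho(a)\in(1/2,1)$, so that $a=(2r-1)^2/r$. Put $w=\sqrt r$ and $\kappa=\sqrt{(1-r)/r}<1$. For $s,s'\in[r,1]$, define
$$u(s)=\sqrt{\frac{s-r}{r}},\qquad v(s)=\sqrt{\frac{1-s}{s}},\qquad\psi(s,s')=w\big(1-v(s)u(s')\big).$$
Both $u$ and $v$ take values in $[0,\kappa]$, so $\psi>0$. By (2),
$$\Phi_r(s,s')\le\psi(s,s')^2,\quad\text{with equality if }1-v(s)u(s')\le\delta.\tag{8}$$
Also, $\psi(r,1)=w(1-\kappa^2)=\sqrt a$.

Consider a two-step chain $(r,s,1)$, and write $u=u(s)$, $v=v(s)$ and $t=uv$. Since $t^2=(1+r-s-r/s)/r$, the variable $t$ ranges over $[0,1/w-1]$ and is largest at $s=w$. From $(1+u^2)(1+v^2)=1+\kappa^2$ we get $(u+v)^2=\kappa^2+2t-t^2$. Hence
$$\psi(r,s)\psi(s,1)=w^2(1-\kappa u)(1-\kappa v)=w^2\Big(1+\kappa^2t-\kappa\sqrt{\kappa^2+2t-t^2}\Big).$$
This is convex in $t$, so it is maximized at an endpoint. The two endpoint values are $w\sqrt a$, which is less than $\sqrt a$, and
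$$D=w^2\Big(1-\kappa\sqrt{1/w-1}\Big)^2.$$
Expanding gives
$$w(D-\sqrt a)=(1-w)\Big(2+w-2w^2-2\sqrt{w^3(1+w)}\Big).$$
Moreover, $2+w-2w^2>0$ and
$$(2+w-2w^2)^2-4w^3(1+w)=4+4w-7w^2-8w^3.$$
Thus $D>\sqrt a$ if and only if $w<w_*$, that is, if and only if $a<a_*$.

Suppose that $a\ge a_*$. We claim that, for every $s\in[r,1]$,
$$w\big(1-\xi u(s)\big)\big(1-v(s)\zeta\big)\le1-\xi\zeta\quad\text{for all }\xi,\zeta\in[0,\kappa].$$
Both sides are affine in each of $\xi$ and $\zeta$, so it suffices to check the four corners. If $\xi\zeta=0$, the inequality is obvious. If $\xi=\zeta=\kappa$, it says that $\psi(r,s)\psi(s,1)\le\sqrt a$, which we have just shown.

The claim implies $\psi(s_{i-1},s_i)\psi(s_i,s_{i+1})\le\psi(s_{i-1},s_{i+1})$. Deleting the interior points of a chain one at a time and using (8), we obtain $B(r)\le\psi(r,1)^2=a$. Equality holds if $1-\kappa^2\le\delta$, which is equivalent to $a\le\delta^2/(2-\delta)$. The first assertion now follows from Proposition 2.

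Suppose instead that $a<a_*$ and $\delta\ge1/2$. Then $w<w_*<3/4$, so $\kappa^2(1/w-1)>7/27>1/4$. Hence (8) holds with equality for both steps of the chain $(r,w,1)$. Therefore $B(r)\ge D^2>a$, and $\bar R^*(a)<r$. ∎

**Proof of Proposition 4.**

*Step 1: the function $A$.* For a step from $s$ to $s'$, put $\Delta=1/s-1/s'$. In $\Phi_s(s,s')$ we have $d/s=\Delta(1-s'(1-\Delta))$, and the factor is positive only if $\Delta<1$.

Let $N=\lfloor1/r\rfloor$. A chain from $r$ with a positive product satisfies $1/s_i\ge N-i$, and hence $m\ge N-1$. Its $i$th factor is at most $s_i$. So $A(r)\le1/N!$.

For a lower bound, fix $\xi\in(0,1)$. Take the chain with $m=\lceil1/((1-\xi)r)\rceil$ steps that are equally spaced in $1/s$. Each step has $d/s\le\Delta\le1-\xi$. By (2), each factor is at least $C_\xi r$, where
$$C_\xi=\max_{0\le\lambda\le\Lambda}\Big\{\frac{\lambda}{1+\lambda}-(1-\xi)\lambda\Big\}>0.$$
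So $A(r)\ge(C_\xi r)^m$. Since $\xi$ is arbitrary, the two bounds give
$$\ln\frac1{A(r)}\sim\frac1r\ln\frac1r\qquad\text{as }r\to0.\tag{9}$$

*Step 2: the function $B$.* Let $r=1/4+\varepsilon$. For a step from $s$ to $s'$, put $g=r-s'(1-s)$. If $g>0$, then $g\le r-d\le4g$ by (3), and
$$\delta g^2/4\le\Phi_r(s,s')\le64g^2.\tag{10}$$
The upper bound follows from $\Phi_r\le(\sqrt r-\sqrt d)^2\le(r-d)^2/r$. For the lower bound, note that the maximand in (2) is at least $\lambda g-\lambda^2$, and take $\lambda=\delta g/2$.

For $\eta>0$, let $\alpha_\eta(s)=\arctan((s-1/2)/\eta)$. For $s<1$, the addition formula for the arctangent gives
$$\alpha_\eta\Big(\frac{1/4+\eta^2}{1-s}\Big)=\alpha_\eta(s)+\arctan2\eta.$$
Hence, for $s\le s'\le1$,
$$s'(1-s)\le\tfrac14+\eta^2\iff\alpha_\eta(s')-\alpha_\eta(s)\le\arctan2\eta.\tag{11}$$

To bound $B$ from below, fix $\xi\in(0,1)$ and let $\eta^2=(1-\xi)\varepsilon$. Take the chain from $r$ with $m=\lceil\pi/\arctan2\eta\rceil$ steps that are equally spaced in $\alpha_\eta$. By (11), every step has $g\ge\xi\varepsilon$. By (10),
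$$\ln\frac1{B(r)}\le m\ln\frac{4}{\delta\xi^2\varepsilon^2}=\frac{\pi+o(1)}{\sqrt{(1-\xi)\varepsilon}}\ln\frac1\varepsilon.$$

To bound $B$ from above, fix $K>0$ and let $\eta^2=\varepsilon$. For small $\varepsilon$, the interval $I=[1/2-K\eta,\,1/2+K\eta]$ lies in $(r,1)$. Its image under $\alpha_\eta$ has length $2\arctan K$. By (3) and (11), each step of a chain with a positive product raises $\alpha_\eta$ by at most $2\eta$. So at least $(\arctan K)/\eta-1$ steps start in $I$. Each of them has
$$g\le r-s(1-s)=\varepsilon+(s-1/2)^2\le(1+K^2)\varepsilon.$$
All other factors are at most one, so (10) gives
$$\ln\frac1{B(r)}\ge\frac{2\arctan K+o(1)}{\sqrt\varepsilon}\ln\frac1\varepsilon.$$
Letting $\xi\to0$ and $K\to\infty$, we conclude that
$$\ln\frac1{B(1/4+\varepsilon)}\sim\frac{2\pi}{\sqrt\varepsilon}\ln\frac1{\sqrt\varepsilon}\qquad\text{as }\varepsilon\to0.\tag{12}$$

*Step 3: inversion.* By Lemma 3, $R^*(a)\to0$ and $\bar R^*(a)\to1/4$ as $a\to0$. If $x\to\infty$ and $L\sim Cx\ln x$, then $\ln L\sim\ln x$, and hence $1/x\sim C\ln L/L$. Apply this to (9) with $x=1/R^*(a)$, and to (12) with $x=(\bar R^*(a)-1/4)^{-1/2}$. ∎

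**Proof of Proposition 5.**

*Step 1: the lower bound.* Let the individual draw $k$ offers with probability $(1-\theta)\nu\delta^{-k}$, and $k+1$ offers with probability $\theta\nu\delta^{-k-1}$. These probabilities sum to one, and the expected discount factor is $\nu$. Also,
$$1/\nu=(1+1/\Lambda)^k(1+\theta/\Lambda)<e^{(k+\theta)/\Lambda}=e.$$

If $n\le k$, she sees all offers and earns at least $\delta^kV\ge\nu V$. Let $n>k$. If $c\le a$, she earns at least $\nu a=\nu V$. If $c>a$, put $\sigma=\Pr(X>c)$, $\lambda=\Lambda\sigma$ and $\mu=\mathbb E[X\mid X>c]$. Counting only the first offer above $c$, she earns at least
$$\nu\mu\big(1-(1-\sigma)^k(1-\theta\sigma)\big)\ge\nu\mu(1-e^{-\lambda})\ge\nu\mu\frac{\lambda}{1+\lambda}=\nu c\ge\nu V.$$

*Step 2: the upper bound.* Fix integers $J,N\ge2$ and $\varepsilon\in(0,1)$. Let $K=JN$ and $a\le\varepsilon^K$. Put $z_i=\varepsilon^{K-i}$ for $i=1,\dots,K$. Let $E_j$ be the infinite environment whose offers are uniform on $\{z_1,\dots,z_j\}$.

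Consider a rule with ex-ante ratio $r$. For each sequence of $t\ge1$ offers, the rule determines the probability of stopping exactly at its end, given that sequence. Let $\Pi_{t,i}$ be the sum of these probabilities over all sequences in $\{z_1,\dots,z_K\}^t$ with maximum $z_i$.

Under $E_j$ the total probability of stopping is at most one, so $\sum_{i\le j}\sum_tj^{-t}\Pi_{t,i}\le1$. Divide by $j$ and sum over $j\le K$. For $i\le N$ we have
$$\sum_{j=i}^Kj^{-t-1}\ge\frac{i^{-t}-K^{-t}}{t}\ge\Big(1-\frac1J\Big)\frac{i^{-t}}t.$$
Therefore
$$\sum_{j=1}^K\frac1j\ge\Big(1-\frac1J\Big)\sum_{i=1}^N\sum_{t\ge1}\frac{i^{-t}\Pi_{t,i}}{t}.\tag{13}$$

Under $E_i$, waiting for $z_i$ yields $z_i\Lambda/(i+\Lambda)$. Stopping without having seen $z_i$ yields at most $\varepsilon z_i$. Hence
$$\frac{r\Lambda}{i+\Lambda}\le\varepsilon+\sum_{t\ge1}\delta^ti^{-t}\Pi_{t,i}\le\varepsilon+\Lambda M\sum_{t\ge1}\frac{i^{-t}\Pi_{t,i}}t.$$
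Substituting into (13), we obtain
$$M\sum_{j=1}^{JN}\frac1j\ge\Big(1-\frac1J\Big)\sum_{i=1}^N\Big(\frac r{i+\Lambda}-\frac\varepsilon\Lambda\Big).$$
This holds for every rule and all small $a$, so it holds with $r=\limsup_{a\to0}R_0^*(a)$. Let $\varepsilon\to0$, then $N\to\infty$, and then $J\to\infty$. Both harmonic sums are asymptotic to $\ln N$, so $r\le M$.

*Step 3: the consequences.* We have $(t+1)\delta^{t+1}\ge t\delta^t$ if and only if $t\le\Lambda$, with equality at $t=\Lambda$. So if $\Lambda$ is an integer, then $M=\delta^\Lambda=\nu$, and the two bounds coincide. As $\Lambda\to\infty$ through the integers, $\delta^\Lambda=(1+1/\Lambda)^{-\Lambda}\to1/e$. ∎
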